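# A Short Proof of the Width Bound for Penalized Spline Confidence Bands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krivobokova, Kneib and Claeskens (2010) constructed three simultaneous confidence bands for penalized splines from the volume of tube formula. For $n$ observations, $K$ knots and a penalty of order $q$ they gave the width as $O_p(\sqrt{\log K^2}\,n^{-q/(2q+1)})$. We give a short, self-contained proof of this theorem, uniformly over the whole interval. The standard deviation is bounded by interpolating at $q$ design points, and the length in the tube formula by counting the zeros of a polynomial. We use their conditions on the design and the number of knots, and a smoothing parameter of order at least $n^{1/(2q+1)}$. The last condition is implicit in the original proof, and we show that it cannot be dropped. We also correct their formula relating the critical values of the bands.

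*Key words and phrases.* Confidence band; Crofton formula; Mixed model; Penalized splines; Sampling inequality; Volume of tube formula.

## 1 Introduction

Penalized splines (O'Sullivan, 1986; Eilers and Marx, 1996) fit a regression curve in a large spline space and control its roughness by a penalty. The fit is also a predictor in a linear mixed model, see Ruppert et al. (2003). Krivobokova, Kneib and Claeskens (2010), henceforth KKC, combined this representation with the volume of tube formula in the form used by Sun and Loader (1994). They obtained a fixed effects band, a marginal mixed model band and a conditional mixed model band. Wiesenfarth et al. (2012) carried the construction over to additive models.

The main asymptotic result of KKC, their Theorem 2, bounds the width of all three bands. A width is the product of a standard deviation and a critical value, and the latter is determined by the length of a curve on a sphere. KKC take the order of the standard deviation from Claeskens et al. (2009), whose result rests on eigenvalue asymptotics for the penalty. That result concerns the variance averaged over the design, so a bound at each point needs a further argument. For the length, KKC differentiate the B-spline basis and study ratios of quadratic forms in the inverse of the penalized Gram matrix.

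Pointwise variances of penalized splines were later derived by, among others, Schwarz and Krivobokova (2016) and Xiao (2019). The shortest route to an upper bound that we know is the reproducing kernel argument of Eggermont and LaRiccia (2006) for smoothing splines; see Kalogridis et al. (2023) for penalized splines. It starts from a scaled Sobolev embedding and then compares integrals with sums over the design, using an inequality for intermediate derivatives. We borrow from it the idea of bounding point evaluation in the penalized norm, but prove the required discrete inequality in one step. This inequality is a univariate sampling inequality of the kind studied by Wendland and Rieger (2005) and Arcangéli et al. (2007). Local polynomial approximation is the standard tool in that literature.

For the length we use the argument behind Crofton's formula, which expresses the length of a spherical curve through the number of its crossings with a random equator. Edelman and Kostlan (1995) explain this in terms of zeros of random functions. Wegert and Trefethen (1994) used it to bound a length by a degree, as we do.

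Both devices are thus classical. Our contribution is to show that together they give a complete proof of the width theorem in about a page. The proof uses no eigenvalues, no properties of a spline basis, no embedding theorem and no earlier result on spline estimators. It also needs no condition on the positions of the knots, and it treats all values of the smoothing parameter at once.

Two statements in KKC need care. First, their width theorem does not list the order of the smoothing parameter among its assumptions, although its proof uses it. We state the condition and prove that it is necessary. Second, their Theorem 1, which compares the two critical values, replaces a logarithm by its linear approximation and is false in general. We prove the version with the logarithm. Neither supplement is used in the proof of the width bound.

Sections 2 and 3 define the estimator and the bands. The width is treated in Section 4 and the critical values in Section 5, followed by a discussion in Section 6. Assumptions and proofs are in the appendix. Theorem and equation numbers of KKC refer to their manuscript of 18 March 2010.

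## 2 Penalized splines in two frameworks

The data are $Y_i=f(x_i)+\varepsilon_i$, $i=1,\ldots,n$, with deterministic $x_i\in[a,b]$ and independent $N(0,\sigma_\epsilon^2)$ errors. The interval and two integers $1\le q\le p$ are fixed throughout.

### 2.1 The fixed effects estimator

Take knots $a=\tau_0<\cdots<\tau_{K+1}=b$. Let $\mathcal S$ be the space of functions in $C^{p-1}[a,b]$ that are polynomials of degree at most $p$ between consecutive knots. Let the row vector $P(x)$ be any basis of $\mathcal S$, and let $P$ be the matrix with rows $P(x_1),\ldots,P(x_n)$. For $s=P(\cdot)\theta$, the symmetric penalty matrix $D$ is defined by $\theta^tD\theta=\int_a^b\{s^{(q)}(y)\}^2dy$. For $\lambda>0$ put $A=P^tP+\lambda D$, so that
$$\theta^tA\theta=\sum_{i=1}^n s(x_i)^2+\lambda\int_a^b\{s^{(q)}(y)\}^2dy. \tag{1}$$
Lemma 1 in the appendix shows that, under our assumptions, $A$ is positive definite for large $n$. The minimizer of $\|Y-P\theta\|^2+\lambda\theta^tD\theta$ then gives the estimator
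$$\tilde f(x)=l(x)^tY,\qquad l(x)=PA^{-1}P(x)^t,$$
with standard deviation $\sigma_\epsilon\|l(x)\|$.

### 2.2 The mixed model representation

Choose the basis so that $D$ is diagonal, with $q$ zeros followed by ones, and split $\theta=(\beta^t,u^t)^t$ accordingly. The mixed model takes $f=P(\cdot)\theta$ with $u\sim N(0,\sigma_u^2I)$ independent of the errors. For $\lambda=\sigma_\epsilon^2/\sigma_u^2$, the best linear unbiased predictor of $f(x)$ is $\tilde f(x)$. Its prediction error has standard deviation $\sigma_\epsilon\|l_m(x)\|$, where
$$l_m(x)=A^{-1/2}P(x)^t .$$
The inner products $l_m(x)^tl_m(y)$ do not depend on the basis, and neither do the bands below.

Since $A-P^tP=\lambda D$,
$$\|l_m(x)\|^2-\|l(x)\|^2=\lambda P(x)A^{-1}DA^{-1}P(x)^t\ \ge\ 0. \tag{2}$$
Constant data are fitted exactly and without penalty, so the entries of $l(x)$ sum to one. Hence $0<\|l(x)\|\le\|l_m(x)\|$ for all $x$.

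## 3 Confidence bands from the volume of tube formula

Define the lengths
$$\kappa_0=\int_a^b\left\|\frac{d}{dx}\frac{l(x)}{\|l(x)\|}\right\|dx,\qquad \kappa_{m,0}=\int_a^b\left\|\frac{d}{dx}\frac{l_m(x)}{\|l_m(x)\|}\right\|dx .$$
For a length $\kappa$ and $\alpha\in(0,1)$, the critical value $c_\kappa$ is the positive root $z$ of
$$\alpha=\frac{\kappa}{\pi}\,G(z)+\Pr(|t_\varsigma|>z),\qquad G(z)=\left(1+\frac{z^2}{\varsigma}\right)^{-\varsigma/2}. \tag{3}$$
Here $t_\varsigma$ has a $t$-distribution with $\varsigma$ degrees of freedom. We allow $\varsigma=\infty$, in which case $t_\varsigma$ is standard normal and $G(z)=e^{-z^2/2}$. The right side of (3) decreases strictly and continuously from $1+\kappa/\pi$ to zero, so the root exists and is unique. Equation (3) covers equations (8), (9) and (12) of KKC, with the remainder terms omitted, as they are when a band is computed.

Write $c$ and $c_m$ for the roots belonging to $\kappa_0$ and $\kappa_{m,0}$, and let $\hat\sigma_\epsilon$ be an estimator of $\sigma_\epsilon$. The three bands are centred at $\tilde f(x)$, and their widths $W(x)$ are as follows.

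| Band | Equation in KKC | $W(x)$ |
|---|---|---|
| Fixed effects | (10) | $2c\,\hat\sigma_\epsilon\lVert l(x)\rVert$ |
| Marginal mixed model | (13) | $2c_m\hat\sigma_\epsilon\lVert l_m(x)\rVert$ |
| Conditional mixed model | (21) | $2c_m\hat\sigma_\epsilon\lVert l(x)\rVert$ |

## 4 Width of the confidence bands

The assumptions of KKC are listed in the appendix. In brief, (A1) asks for knot spacings of comparable size, and (A2) for a design distribution within $o(K^{-1})$ of one with a positive continuous density. Their (A3) has two parts: (A3a) says that $K\sim\widetilde Cn^{\nu/(2q+1)}$ with $\nu>1$, and (A3b) is a lower bound on $K(\lambda/n)^{1/(2q)}$.

**Theorem 1** *Fix $\alpha\in(0,1)$ and assume (A2) and (A3a). Let $\varsigma=\infty$, or more generally $\log K=O(\varsigma)$. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $\lambda>0$ and each of the three bands,*
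$$\sup_{x\in[a,b]}W(x)\le C\hat\sigma_\epsilon\left(1+\frac{n^{1/(2q+1)}}{\lambda}\right)^{1/2}\sqrt{\log K^2}\;n^{-q/(2q+1)}. \tag{4}$$
*In particular, if $\hat\sigma_\epsilon=O_p(1)$ and the smoothing parameter, deterministic or data-driven, satisfies*
$$n^{1/(2q+1)}/\lambda=O_p(1), \tag{5}$$
*then*
$$\sup_{x\in[a,b]}W(x)=O_p\left(\sqrt{\log K^2}\;n^{-q/(2q+1)}\right)=O_p\left(\sqrt{\log n^{2\nu/(2q+1)}}\;n^{-q/(2q+1)}\right). \tag{6}$$

Statement (6) is the conclusion of Theorem 2 of KKC, here uniform in $x$ up to the boundary. The side conditions hold in their setting. Their proof takes $\varsigma=\infty$, and their $\hat\sigma_\epsilon^2$ is either consistent or distributed as $\sigma_\epsilon^2\chi^2_\varsigma/\varsigma$. The variance order that they quote from Claeskens et al. (2009) is the one for $\lambda$ of the mean squared error optimal order $n^{1/(2q+1)}$, which satisfies (5).

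Because (4) holds for all $\lambda$ at once, an estimate $\hat\lambda$ can be substituted directly. KKC pass to the likelihood estimator by the delta method, starting from a normal approximation under which $\hat\lambda/\lambda\to1$ in probability. Here the weaker property $\lambda/\hat\lambda=O_p(1)$ suffices. We do not study the distribution of any particular selector.

The next theorem shows that nothing is lost by imposing (5).

**Theorem 2** *Fix $\alpha\in(0,1)$, assume (A1)–(A3), and let $\lambda=O(n^{1/(2q+1)})$ be deterministic. There is a constant $C_0>0$ such that, for large $n$, both lengths are at least $C_0(n/\lambda)^{1/(2q)}$ and each of the three bands satisfies*
$$\inf_{x\in[a,b]}W(x)\ge C_0\hat\sigma_\epsilon\left(\frac{n^{1/(2q+1)}}{\lambda}\right)^{1/(4q)}\sqrt{\log K^2}\;n^{-q/(2q+1)}. \tag{7}$$
*The statement also holds along subsequences of sample sizes.*

Suppose that (A1)–(A3) hold, that $\log K=O(\varsigma)$, that $\lambda$ is deterministic and that $\hat\sigma_\epsilon$ is consistent. If (5) fails, then $n^{1/(2q+1)}/\lambda\to\infty$ along a subsequence, and (7) rules out (6). Thus (6) holds if and only if (5) does. The assumptions alone do not imply (5), since they allow $\lambda=n^{1/(2q+1)}/\log n$. For $\lambda$ of exact order $n^{1/(2q+1)}$, the bounds (4) and (7) match.

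## 5 Comparison of the critical values

In the mixed model, let $m(x,u)=l(x)^tP\theta-P(x)\theta$ be the shrinkage bias, and put
$$B=\max_{x\in[a,b]}\frac{\operatorname{var}_u\{m(x,u)\}}{\sigma_\epsilon^2\|l(x)\|^2}.$$

**Theorem 3** *Let $\varsigma=\infty$, let $A$ be positive definite and let $\kappa_0,\kappa_{m,0}>0$. Then*
$$c_m^2=c^2+2\log\frac{\kappa_{m,0}}{\kappa_0}+R,\qquad |R|\le\frac{2\sqrt{2\pi}}{\min(c\kappa_0,\;c_m\kappa_{m,0})}. \tag{8}$$
*The remainder $R$ tends to zero if $\alpha\to0$ with design, knots and $\lambda$ fixed, and also if $n\to\infty$ under the conditions of Theorem 2. In either limit, if the mixed model holds and*

(A4) $\quad\kappa_{m,0}/\kappa_0=\max_{x\in[a,b]}\|l_m(x)\|^2/\|l(x)\|^2+o(1)$,

*then $c_m^2=c^2+2\log(1+B)+o(1)$.*

With $r=\kappa_{m,0}/\kappa_0$, Theorem 1 of KKC has $2(r-1)$ in place of $2\log r$, and $2B$ in place of $2\log(1+B)$. Since $\log r\le r-1$, their expressions remain valid as upper bounds for $c_m^2$ in these limits. They are equalities up to $o(1)$ exactly when $r\to1$.

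Letting $c\to\infty$ does not ensure this, because $r$ does not depend on $\alpha$. For example, take $[a,b]=[-1,1]$, $p=q=1$, $K=0$, design points $\pm1$ and $\lambda=2$. In the basis $(1,x)$ we have $P^tP=2I$ and $A=\operatorname{diag}(2,6)$. Up to isometries, $l_m(x)$ and $l(x)$ have the directions of $(1,x/\sqrt3)$ and $(1,x/3)$. Hence $\kappa_{m,0}=2\arctan(1/\sqrt3)$ differs from $\kappa_0=2\arctan(1/3)$.

## 6 Discussion

The two factors of the width are controlled by different features of the estimator. The bound on the standard deviation uses the penalty and the local number of design points, and ignores the knots. The bound on the length uses only the degree and the number of polynomial pieces. For $\varsigma=\infty$ it gives
$$\max(c,c_m)\le\left\{2\log\frac{1+p(K+1)}{\alpha}\right\}^{1/2}$$
for every design and every $\lambda$ for which $A$ is invertible. With $p=3$ and $\alpha=0.05$, the right side is about $3.61$ for $K=10$ and $4.12$ for $K=80$. For the fossil data, KKC report $c_m=3.229$ and $c_m=3.380$ in these two cases.

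All results here concern widths and critical values. Frequentist coverage also depends on the bias of $\tilde f$, and we make no claim about it.

## Appendix. Technical details

### A.1 Assumptions

The following conditions are those of KKC, with (A3) split into its two parts.

(A1) The ratio of the largest knot spacing $\delta$ to the smallest is bounded, and adjacent spacings differ by $o(K^{-1})$ uniformly.

(A2) The empirical distribution function $Q_n$ of the design satisfies $\sup_x|Q_n(x)-Q(x)|=o(K^{-1})$, where $Q$ is a distribution function on $[a,b]$ with a positive continuous density $\rho$.

(A3a) $K\sim\widetilde Cn^{\nu/(2q+1)}$ for constants $\widetilde C>0$ and $\nu>1$.

(A3b) $(K+p+1-q)(\check c\lambda/n)^{1/(2q)}>1$, for a constant $\check c>0$ determined by $q$ and $\rho$.

Put $\rho_0=\min\rho>0$. We use (A2) only through its consequence that, uniformly over intervals $J\subset[a,b]$,
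$$\#\{i:x_i\in J\}=n\int_J\rho(y)\,dy+o(n/K). \tag{9}$$

### A.2 Proof of the width bound

Theorem 1 follows from two lemmas, one for each factor of the width.

**Lemma 1** *Let $0<2qh\le b-a$, and suppose that every closed subinterval of $[a,b]$ of length $h$ contains at least $N>0$ design points. Then, for every $\lambda>0$, the matrix $A$ is positive definite and*
$$\sup_{x\in[a,b]}\|l_m(x)\|^2\le V:=(2q)^{2q-1}\left(\frac1N+\frac{h^{2q-1}}{\lambda}\right).$$

**Proof of Lemma 1**

Fix $x$ and $s=P(\cdot)\theta$. Take a closed interval $J\subset[a,b]$ of length $2qh$ containing $x$, cut it into $2q$ closed pieces of length $h$, and keep every second piece. In the $j$th piece kept, let $z_j$ be a design point at which $|s|$ is smallest. The points $z_1,\ldots,z_q$ are at least $h$ apart, and
$$N\sum_{j=1}^q s(z_j)^2\le\sum_{i=1}^n s(x_i)^2=\|P\theta\|^2 .$$

Let $g$ be the polynomial of degree less than $q$ that agrees with $s$ at these points. Each Lagrange weight $\prod_{k\ne j}(x-z_k)/(z_j-z_k)$ has modulus at most $(2q)^{q-1}$, so
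$$|g(x)|\le(2q)^{q-1}(q/N)^{1/2}\|P\theta\|.$$
By Rolle's theorem, each derivative of $s-g$ of order $0,\ldots,q-1$ vanishes somewhere in $J$. The last of them is absolutely continuous with derivative $s^{(q)}$. Integrating $q$ times, each time from such a zero, gives
$$|s(x)-g(x)|\le(2qh)^{q-1}\int_J|s^{(q)}(y)|\,dy\le(2qh)^{q-1/2}(\theta^tD\theta)^{1/2}.$$
Adding the two bounds and applying the Cauchy–Schwarz inequality with (1),
$$|s(x)|\le(2q)^{q-1/2}\left\{N^{-1/2}\|P\theta\|+h^{q-1/2}(\theta^tD\theta)^{1/2}\right\}\le(V\,\theta^tA\theta)^{1/2}. \tag{10}$$

Thus $\theta^tA\theta=0$ forces $s\equiv0$, and $A$ is positive definite. Now take $\theta=A^{-1}P(x)^t$. Both $s(x)$ and $\theta^tA\theta$ then equal $\|l_m(x)\|^2$, and (10) gives $\|l_m(x)\|^2\le V$. ∎

**Lemma 2** *If $A$ is positive definite, then $\kappa_0$ and $\kappa_{m,0}$ are at most $\pi p(K+1)$.*

**Proof of Lemma 2**

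Let $w$ be $l$ or $l_m$, and let $v=w/\|w\|$. Take points $y_0<\cdots<y_k$ in one closed knot interval, and let $\phi_j\in[0,\pi]$ be the angle between $v(y_{j-1})$ and $v(y_j)$.

Let $\xi$ be a standard normal vector. On this interval $\xi^tw(\cdot)$ is a polynomial of degree at most $p$, and almost surely it vanishes at no $y_j$. Hence the sequence $\xi^tw(y_0),\ldots,\xi^tw(y_k)$ has at most $p$ sign changes. A change at step $j$ has probability $\phi_j/\pi$, because the projection of $\xi$ on a plane containing $v(y_{j-1})$ and $v(y_j)$ has a uniformly distributed direction. Taking expectations, and using that a chord is no longer than its arc,
$$\sum_{j=1}^k\|v(y_j)-v(y_{j-1})\|\le\sum_{j=1}^k\phi_j\le\pi p .$$
Since $v$ is smooth on the knot interval, the supremum of the left side over all choices of points is the integral of $\|v'\|$ over that interval. There are $K+1$ knot intervals. ∎

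**Proof of Theorem 1**

Take $h=n^{-1/(2q+1)}$. By (A3a) we have $K^{-1}=o(h)$. So (9) allows $N=\rho_0nh/2$ in Lemma 1 for all $n$ beyond a threshold that does not depend on $\lambda$. With (2) this gives, for all $x$ and $\lambda$,
$$\|l(x)\|^2\le\|l_m(x)\|^2\le(2q)^{2q-1}\left(\frac{2}{\rho_0}+\frac{n^{1/(2q+1)}}{\lambda}\right)n^{-2q/(2q+1)}. \tag{11}$$

Next write $t_\varsigma=Z/\sqrt U$, with $Z$ standard normal and an independent $U\sim\chi^2_\varsigma/\varsigma$, where $U=1$ if $\varsigma=\infty$. The normal tail bound $\Pr(|Z|>z)\le e^{-z^2/2}$ gives $\Pr(|t_\varsigma|>z)\le Ee^{-z^2U/2}=G(z)$. For either length $\kappa$, equation (3) and Lemma 2 therefore yield
$$\alpha\le\{1+p(K+1)\}\,G(c_\kappa).$$
Put $L=2\log[\{1+p(K+1)\}/\alpha]$. Solving for $c_\kappa$ gives $c_\kappa^2\le L$ if $\varsigma=\infty$, and $c_\kappa^2\le\varsigma(e^{L/\varsigma}-1)\le Le^{L/\varsigma}$ otherwise. In both cases $c_\kappa^2=O(\log K^2)$, uniformly in $\lambda$.

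Together with (11) this proves (4). Statement (6) follows from (4), (5) and (A3a). ∎

### A.3 Proofs of the supplementary results

The proof of Theorem 2 uses two standard facts.

* The B-splines of degree $p$ on a partition of $[a,b]$ lie in $C^{p-1}[a,b]$, are nonnegative and sum to one. Each is supported on at most $p+1$ adjacent intervals, and at most $p+1$ of them are nonzero at any point (de Boor, 2001, Chapter IX).
* Markov's inequality: a polynomial $g$ of degree at most $p$ on an interval of length $d$ satisfies $\max|g'|\le2p^2d^{-1}\max|g|$ there (DeVore and Lorentz, 1993, Chapter 4).

**Proof of Theorem 2**

Now put $h=(\lambda/n)^{1/(2q)}$, so that $h=O(n^{-1/(2q+1)})$. By (A3b) we have $K^{-1}=O(h)$, and then $\delta=O(h)$ by (A1). The error term in (9) is therefore $o(nh)$. Below, $n$ is large and all constants are independent of $x$ and $n$.

*The norm of $l_m$.* Select a subset of the knots, including $a$ and $b$, with gaps between $h$ and $2h+\delta$. To do so, move repeatedly to the first knot at distance at least $h$, and merge a final gap shorter than $h$ with its predecessor. The B-splines on this coarser partition belong to $\mathcal S$.

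Given $x$, one of them, say $s=P(\cdot)\theta$, has $s(x)\ge1/(p+1)$. It satisfies $0\le s\le1$, its support has length $O(h)$, and $|s^{(q)}|\le(2p^2/h)^q$ by Markov's inequality. By (1) and (9),
$$\theta^tA\theta=O(nh+\lambda h^{1-2q})=O(nh).$$
Since $s(x)=l_m(x)^tA^{1/2}\theta\le\|l_m(x)\|(\theta^tA\theta)^{1/2}$, there is $C_1>0$ with $\|l_m(x)\|\ge C_1(nh)^{-1/2}$.

*The norm of $l$.* Define the constant $\eta>0$ by $(2q\eta)^{q-1/2}=C_1/2$. Use the first inequality of (10) with $\eta h$ in place of $h$, with $N=\rho_0n\eta h/2$, which (9) permits, and with $\theta=A^{-1}P(x)^t$. Here $P\theta=l(x)$ and $\theta^tD\theta\le\|l_m(x)\|^2/\lambda$. As $\lambda=nh^{2q}$, we obtain for some constant $C_2$
$$\|l_m(x)\|^2\le C_2(nh)^{-1/2}\|l(x)\|+\tfrac12C_1(nh)^{-1/2}\|l_m(x)\| .$$
The last term is at most $\|l_m(x)\|^2/2$. Hence, with $C_3=C_1^2/(2C_2)$,
$$\|l_m(x)\|\ge\|l(x)\|\ge C_3(nh)^{-1/2}. \tag{12}$$

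*The lengths.* Let $w$ be $l_m$ or $l$, and let $\kappa$ be the length of $v=w/\|w\|$. The Gram matrix of $w(x_1),\ldots,w(x_n)$ is $H=PA^{-1}P^t$ or $H^2$, respectively. Its eigenvalues lie in $[0,1]$, because $A-P^tP$ is positive semidefinite.

Cut $[a,b]$ into $\lfloor\kappa\rfloor+1$ intervals, on each of which $v$ has length at most one. One of them, $J$, contains $k\ge n/(\kappa+1)$ design points. Any two of these satisfy $\|v(x_i)-v(x_j)\|\le1$, that is, $v(x_i)^tv(x_j)\ge1/2$. The eigenvalue bound and (12) give
$$k\ge\Big\|\sum_{i:\,x_i\in J}w(x_i)\Big\|^2\ge\frac{k^2C_3^2}{2nh}.$$
Thus $\kappa+1\ge C_3^2/(2h)$. Since $h\to0$, this proves the assertion on the lengths.

*The width.* From (3) and $G(z)\ge e^{-z^2/2}$,
$$c_\kappa^2\ge2\log\frac{\kappa}{\pi\alpha}\ge\frac{2\log n}{2q+1}-O(1)=\nu^{-1}\log K^2-O(1).$$
Combining this with (12) and the identity $(nh)^{-1/2}=(n^{1/(2q+1)}/\lambda)^{1/(4q)}n^{-q/(2q+1)}$ proves (7). Every step applies equally along a subsequence. ∎

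**Proof of Theorem 3**

For $\varsigma=\infty$, equation (3) can be written as $\pi\alpha e^{z^2/2}=\kappa+M(z)$, with $M(z)=\pi e^{z^2/2}\Pr(|Z|>z)$. Mills' inequality gives $0<M(z)\le\sqrt{2\pi}/z$. Taking logarithms,
$$0\le c_\kappa^2-2\log\frac{\kappa}{\pi\alpha}=2\log\left\{1+\frac{M(c_\kappa)}{\kappa}\right\}\le\frac{2\sqrt{2\pi}}{\kappa c_\kappa}.$$
Subtracting the versions for $\kappa_{m,0}$ and $\kappa_0$ proves (8).

By (3), both critical values are at least the upper $\alpha/2$ quantile of the standard normal distribution. In the first limit this quantile diverges and the lengths are fixed. In the second it is a positive constant and the lengths diverge by Theorem 2. In both cases $R\to0$.

The remaining computation is the one in KKC. In the basis of Section 2.2 we have $m(x,u)=-\lambda P(x)A^{-1}D\theta$ and $\operatorname{cov}(D\theta)=\sigma_u^2D$. By (2) and $\lambda\sigma_u^2=\sigma_\epsilon^2$,
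$$\operatorname{var}_u\{m(x,u)\}=\sigma_\epsilon^2\{\|l_m(x)\|^2-\|l(x)\|^2\}.$$
So (A4) reads $\kappa_{m,0}/\kappa_0=1+B+o(1)$. Since $B\ge0$, the logarithm of this ratio is $\log(1+B)+o(1)$, and the last assertion follows from (8). ∎

## References

Arcangéli, R., López de Silanes, M. C., and Torrens, J. J. (2007). An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.*, 107:181–211.

Claeskens, G., Krivobokova, T., and Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika*, 96:529–544.

de Boor, C. (2001). *A Practical Guide to Splines.* Revised edition. Springer, New York.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 32:1–37.

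Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability*, IMS Lecture Notes–Monograph Series, 51:220–237.

Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with B-splines and penalties. *Statist. Sci.*, 11:89–121.

Kalogridis, I., Claeskens, G., and Van Aelst, S. (2023). Robust and efficient estimation of nonparametric generalized linear models. arXiv:2201.11466.

Krivobokova, T., Kneib, T., and Claeskens, G. (2010). Simultaneous confidence bands for penalized spline estimators. *J. Amer. Statist. Assoc.*, 105:852–863.

O'Sullivan, F. (1986). A statistical perspective on ill-posed inverse problems (with discussion). *Statist. Sci.*, 1:502–527.

Ruppert, D., Wand, M. P., and Carroll, R. J. (2003). *Semiparametric Regression.* Cambridge University Press, Cambridge.

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika*, 103:121–131.

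Sun, J. and Loader, C. R. (1994). Simultaneous confidence bands for linear regression and smoothing. *Ann. Statist.*, 22:1328–1345.

Wegert, E. and Trefethen, L. N. (1994). From the Buffon needle problem to the Kreiss matrix theorem. *Amer. Math. Monthly*, 101:132–139.

Wendland, H. and Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.*, 101:729–748.

Wiesenfarth, M., Krivobokova, T., Klasen, S., and Sperlich, S. (2012). Direct simultaneous inference in additive models and its application to model undernutrition. *J. Amer. Statist. Assoc.*, 107:1286–1296.

Xiao, L. (2019). Asymptotic theory of penalized splines. *Electron. J. Statist.*, 13:747–794.
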